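\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Private Wireless Federated Learning with Limited Communication and No Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies differentially private federated learning over a Gaussian multiple-access channel whose coefficients are unknown. Sonee, Rini and Huang obtained a trade-off between privacy, convergence and bandwidth by sending random projections of the gradients over the air. Their result requires every client to invert its channel exactly, and we remove this hypothesis. The phases may be arbitrary, and the gains may vary arbitrarily within a known range. Privacy holds even if the server chooses the channel and the projections and has a noiseless receiver. The scheme encodes each projected gradient in the rate of rare random pulses, and hides these among pulses of artificial noise. Consider $n$ clients, dimension $d\ge n$, and $T$ iterations of $r$ channel uses, with signal-to-noise ratios (SNRs) of order $\kappa$ per iteration. For a strongly convex loss, the normalized optimality gap is of order $d/(rT)+d\ln n/(n\kappa T)+d\ln(1/\delta)/(n\epsilon)^2$, where the last term is the error of a trusted curator. A converse for all interactive protocols shows that this rate is minimax optimal up to logarithmic factors.
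\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model on data that stay with remote clients. When the clients reach the parameter server (PS) by radio, the channel itself can add their updates. Such over-the-air computation (\emph{AirComp}) saves bandwidth. It also helps differential privacy (DP), because the noise of all clients hides each one of them. Both benefits normally rest on channel state information (CSI): each client must know the amplitude and phase of its channel and invert them. CSI is expensive when clients are many or mobile. Moreover, it usually comes from the pilots or feedback of the PS, which is the party against whom privacy is sought.

\subsubsection*{Literature Review}
Seif, Tandon and Li \cite{STL} analyzed private \emph{AirComp} with Gaussian artificial noise. Sonee, Rini and Huang \cite{SRH} added a Johnson--Lindenstrauss (JL) projection to $r<d$ dimensions. Take a $\beta$-smooth, $\lambda$-strongly convex loss with local gradients bounded by $G$. At total privacy level $(\epsilon,\delta)$, Theorems 1 and 3 of \cite{SRH} bound the optimality gap of their \emph{DPRP-FedSGD} scheme by
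\begin{equation}\label{eq:old}
O\left(\frac{\beta G^2d}{\lambda^2}\left[\frac1{rT}+\frac{T\ln(T/\delta)}{n^2\epsilon^2}\right]\right).
\end{equation}
Other work improves the power control \cite{LS}, uses random participation \cite{HG,SCT} or sparsification \cite{ZGFG}, or refines the privacy analysis \cite{CLT}. All of these schemes align the channels. The benchmark is a trusted curator, whose error has order $G^2d\ln(1/\delta)/(\lambda n^2\epsilon^2)$ \cite{BST,SU}.

Phase alignment can be avoided by energy detection \cite{GS,WMSX} or by many receive antennas \cite{ADGKP}. These methods weight each client by its mean gain, so the mean gains must be equal or known. The method of \cite{Mic} relies instead on reciprocity in a network without a server. Sending locally randomized updates on orthogonal channels needs no alignment, but multiplies the privacy error by about $n$ \cite{DJW}. Converses for optimization are known for coherent channels \cite{JMT} and for digital links \cite{SPCZ}. For the binary busy/idle channel, there is a converse for approximate counting \cite{CZY}. We know of no earlier scheme that attains the curator's error with unknown gains, and of no tight converse for interactive learning with unknown phases.

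\subsubsection*{Contributions}
We propose \emph{blind DPRP-FedSGD}, which knows only that all SNRs lie in an interval $[\kappa,\Lambda\kappa]$. For bounded $\Lambda$, $d\ge n$, $\epsilon\le1$ and $\delta\le1/e$, its gap is
\begin{equation}\label{eq:new}
O\left(\frac{G^2d}{\lambda}\left[\frac1{rT}+\frac{\ln n}{n\kappa T}+\frac{\ln(1/\delta)}{n^2\epsilon^2}\right]\right).
\end{equation}
Theorem~\ref{th:tradeoff} gives the dependence on $\Lambda$. This strengthens the result of \cite{SRH} in three ways.
\begin{enumerate}
\item No CSI, channel statistics or smoothness are needed. Once $n\kappa\ge r\ln n$, both terms of \eqref{eq:old} are still improved, the second by a factor of at least $T\beta/\lambda$.
\item Privacy holds against an active PS that controls the channel, the projections and half of the clients.
\item The rate is optimal up to logarithms. We show that a channel with unknown phases can be simulated by polling a few clients (Lemma~\ref{lem:sim}), which gives a converse under arbitrary coding and feedback.
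\end{enumerate}
The factors $T$ and $\beta/\lambda$ are saved by standard tools \cite{Mir,LSB}. What is new is attaining the resulting rate without channel knowledge, together with the converse.

Several ingredients have antecedents. Random access is used for detection over fading channels in \cite{AT}, and counting idle slots is standard in tag estimation \cite{KN}. Characteristic functions are used to estimate the null weight of a Gaussian mixture in \cite{JC}. Sign-based unbiased encodings appear in \cite{DJW}, and Poisson noise for anonymous counting in \cite{GKMP}. Our simulation is in the spirit of Bernoulli factories \cite{KO} and uses repeated leverage-score sampling as in \cite{KLMMS}. The last step of the converse is the usual argument for blackboard protocols \cite{BGMNW,BHO}.

\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $\jmath=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $C$ denotes absolute constants, which may change from line to line.

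\section{Preliminaries}
\subsection{Federated Stochastic Gradient Descent (FedSGD)}
Client $i\in[n]$ holds a differentiable loss $L_i$ with $\|\nabla L_i\|\le G$ on a closed convex set $\W\subset\mathbb R^d$. The global loss $L=\frac1n\sum_iL_i$ is $\lambda$-strongly convex on $\W$, with minimizer $w^*$. These assumptions imply
\begin{equation}\label{eq:trivial}
L(w)-L(w^*)\le G^2/(2\lambda)\qquad\text{for all }w\in\W.
\end{equation}
In \emph{FedSGD}, the PS broadcasts a model, estimates the mean of the local gradients there, and takes a projected gradient step.

\subsection{Dimensionality Reduction via Random Projection}
For $\|g\|\le G$ and $u\sim\mathcal N(0,I_d)$, we use the bounded projection
\begin{equation}\label{eq:proj}
z(u,g)=\frac{\|g\|}{G}\operatorname{sign}\langle u,g\rangle\in[-1,1],\qquad \E[u\,z(u,g)]=\sqrt{\frac2\pi}\,\frac gG.
\end{equation}
The identity follows from rotation invariance. Put $A=\lceil\ln n\rceil$. We assume $n\ge3$ and $2A\le r\le d$. The lower bound on $r$ is weaker than the JL condition of \cite{SRH}.

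\subsection{Differential Privacy}\label{sec:dp}
Following \cite{SRH}, a scheme is $(\epsilon,\delta)$-locally differentially private (LDP) for client $i$ if
\[
\mathsf P(\mathcal S)\le e^\epsilon\,\mathsf P'(\mathcal S)+\delta\qquad\text{for all events }\mathcal S.
\]
Here $\mathsf P$ and $\mathsf P'$ are the laws of the whole view of the PS under two inputs that differ only in $L_i$.

We allow an \emph{active} PS. Based on its view so far, it chooses the models in $\W$, the projection matrices, and any admissible channel. It observes the channel output without receiver noise and knows all losses other than $L_i$. It may also control other clients, provided that at least $n/2$ clients, including $i$, follow the protocol with private coins. The parameters and the schedule of the scheme are fixed beforehand.

We use two facts about the R\'enyi divergence $D_\alpha$ of order $\alpha>1$ \cite{Mir}. Uniform bounds on $D_\alpha$ add under adaptive composition. A bound $D_\alpha(\mathsf P\|\mathsf P')\le\alpha\rho$ implies the inequality above with $\epsilon=\alpha\rho+\ln(1/\delta)/(\alpha-1)$.

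\subsection{MAC AirComp}
Iteration $t\in[T]$ consists of $r$ uses of the multiple-access channel (MAC)
\begin{equation}\label{eq:mac}
y^{t,k}=\sum_{i\in[n]}\sqrt{\kappa_i^t}\,e^{\jmath\varphi_i^{t,k}}x_i^{t,k}+\nu^{t,k},\qquad \E\sum_{k\in[r]}|x_i^{t,k}|^2\le1,
\end{equation}
with independent noises $\nu^{t,k}\sim\CN(0,1)$. Transmit powers are absorbed into the SNRs $\kappa_i^t$. The downlink is noiseless and unlimited.

A channel is \emph{admissible} if $\kappa\le\kappa_i^t\le\Lambda\kappa$ for all $i$ and $t$. The gains and phases of an iteration are otherwise arbitrary, and may depend on everything that happened before it. Only $\kappa$ and $\Lambda$ are known, and we write $\ell=\ln(e\Lambda^2)$. In \cite{SRH}, the phases are constant during an iteration and all coefficients are known. If the gains are known, the stronger clients can reduce their power, which gives $\Lambda=1$.

\section{Problem Formulation and Proposed Approach}
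In a \emph{protocol}, each channel input is a function of the client's loss, its private coins, public coins, and all earlier channel outputs. At the end, the PS outputs $\hat w\in\W$. Subject to \eqref{eq:mac} and to LDP for every client, we minimize the worst case, over losses and admissible channels, of the optimality gap
\[
\xi(T)=\E L(\hat w)-L(w^*).
\]
The gap is evaluated when all parties follow the protocol.

Unknown gains distort both the amplitude and the energy of a transmission. They do not change the probability that no client transmits, so we encode the gradient in this probability. A pulse could reveal its sender through its received strength. Every client therefore also sends noise pulses over a wide range of strengths.

\subsection{Blind DPRP-FedSGD Scheme}
The parameters are the number $S\in[T]$ of active iterations and the noise rate $\zeta$, where $0<\zeta\le1/(40\ell)$. The active iterations form a uniformly random public subset of $[T]$. In the $s$-th of them, the PS broadcasts $w_s$ and client $i$ computes $g_i=\nabla L_i(w_s)$. The initial model $w_1\in\W$ is arbitrary.

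\smallskip\noindent\textbf{RPM construction:}
The random projection matrix (RPM) has $m=\lfloor r/4\rfloor$ fresh public rows $u_1,\dots,u_m\sim\mathcal N(0,I_d)$. Put $m_j=\lceil2^{1-j}m\rceil$. One channel use is assigned to each pair $(j,k)$ with $j\in[A]$ and $k\in[m_j]$. This takes at most $2m+A\le r$ uses.

\smallskip\noindent\textbf{Gradient projection:}
For each row, client $i$ computes the rate
\[
q_{i,k}=\frac{1+z(u_k,g_i)}{80n}\in\Big[0,\frac1{40n}\Big].
\]

\smallskip\noindent\textbf{\emph{AirComp}:}
At use $(j,k)$, client $i$ draws a fresh private Poisson process of \emph{pulses} $v>0$ with intensity
\begin{equation}\label{eq:intensity}
\Big(q_{i,k}\,\mathbf 1_{[1,e]}(v)+\frac\zeta n\,\mathbf 1_{[1/\Lambda,\,e\Lambda]}(v)\Big)\frac{dv}v.
\end{equation}
The first part carries the gradient and the second is artificial noise. Let $V_i$ be the sum of the pulses, which is usually zero. The client sends $\sqrt{4AV_i/\kappa}\,\Gamma_i$, where $\Gamma_i\sim\CN(0,1)$ is fresh and private. Since $n\,\E V_i\le(e-1)/40+e\Lambda\zeta$, the power constraint in \eqref{eq:mac} holds whenever
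\begin{equation}\label{eq:power}
rSA\,(1+11\Lambda\zeta)\le n\kappa T.
\end{equation}

\smallskip\noindent\textbf{Model update:}
From the output $y_{j,k}$, the PS forms $\hat p_{j,k}=1-e^{1/4}\cos(\re y_{j,k})$. Its gradient estimate is
\begin{equation}\label{eq:estimate}
\hat g=80\sqrt{\frac\pi2}\,G\sum_{j=1}^A\frac1{j\,m_j}\sum_{k=1}^{m_j}u_k\prod_{l=1}^j\hat p_{l,k}.
\end{equation}
The sum over $j$ follows the series of $-\ln(1-p)$, which undoes the effect of collisions. The model $w_{s+1}$ is the projection of $w_s-4\hat g/(\lambda(s+1))$ onto $\W$. The output is $\hat w=\frac2{S(S+1)}\sum_{s\le S}s\,w_s$.

\section{Main Results}
Section~\ref{sec:ldp} bounds the privacy loss of the scheme. Section~\ref{sec:conv} bounds its gap and then chooses $S$ and $\zeta$, which gives the main trade-off in Theorem~\ref{th:tradeoff}. Section~\ref{sec:converse} gives the converse.

\subsection{LDP analysis}\label{sec:ldp}
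\begin{theorem}\label{th:ldp}
Let $n\zeta\ge1$ and $\rho=rS/(800n^2\zeta)$. For every $\delta\in(0,1)$, \emph{blind DPRP-FedSGD} is $(\epsilon,\delta)$-LDP against an active PS, with
\begin{equation}\label{eq:eps}
\epsilon=\rho+2\sqrt{\rho\ln(1/\delta)}+\frac{\ln(1/\delta)}{9n\zeta}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix a client $i$, a channel use, and the view and choices of the PS before that use. The signals of the controlled clients can be subtracted. Multiply the pulses of each honest client $i'$ by its SNR $\kappa_{i'}$, and pool them. Given the pooled points, the noiseless output is a circular Gaussian whose variance is $4A/\kappa$ times their sum, whatever the phases are.

The measure $dv/v$ is invariant under scaling. The gradient pulses of client $i$ therefore contribute intensity $q\,dv/v$ on $I=[\kappa_i,e\kappa_i]$, for some $q\in[0,1/(40n)]$. Only $q$ depends on $L_i$. Admissibility gives
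\begin{equation}\label{eq:cover}
I\subset[\kappa_{i'}/\Lambda,\ e\Lambda\kappa_{i'}]
\end{equation}
for every $i'$. Hence the noise of the honest clients has intensity at least $(\zeta/2)\,dv/v$ on $I$. The pooled process is thus the independent union of two parts. One part has a law that does not depend on $q$. The other consists of a $\mathrm{Poi}(q+\zeta/2)$ number of independent points with density $1/v$ on $I$. By data processing, it suffices to compare Poisson laws with means $\theta,\theta'\ge\zeta/2$ and $|\theta-\theta'|\le1/(40n)$.

Put $x=\theta/\theta'-1$ and let $1<\alpha\le10n\zeta$, so that $|x|\le1/(2\alpha)$. Then $(1+x')^{\alpha-2}\le2$ for $|x'|\le|x|$, and Taylor's theorem gives
\[
D_\alpha\big(\mathrm{Poi}(\theta)\,\|\,\mathrm{Poi}(\theta')\big)=\frac{\theta'\big[(1+x)^\alpha-1-\alpha x\big]}{\alpha-1}\le\alpha\theta'x^2\le\frac{\alpha}{800n^2\zeta}.
\]
Composition over at most $rS$ uses gives $D_\alpha\le\alpha\rho$. Taking $\alpha-1=\min\{\sqrt{\ln(1/\delta)/\rho},\,9n\zeta\}$ yields \eqref{eq:eps}.
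\end{IEEEproof}

\begin{remark}
The guarantee holds for every RPM, so the JL failure probability $T/n^a$ of \cite[Th.~1]{SRH} disappears. Dimensionality reduction helps in two ways. It lowers the numerator of $\rho$. By \eqref{eq:power}, it also allows a larger $\zeta$ at the same power, which is the effect identified in \cite{SRH}.
\end{remark}

\subsection{Convergence analysis}\label{sec:conv}
\begin{theorem}\label{th:conv}
On every admissible channel, \emph{blind DPRP-FedSGD} satisfies
\[
\xi(T)\le\frac{G^2}\lambda\Big(\frac{Cd}{rS}+\frac4{n^2}\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

We now choose $S$ and $\zeta$ under the power and privacy constraints.

\begin{theorem}\label{th:tradeoff}
Let $0<\epsilon\le d$ and $0<\delta<1$. Assume that $d\ge n\epsilon$ or that $n\ge80\Lambda(1+\ln(1/\delta)/\epsilon)$. Put
\[
a=\frac{\lceil\ln n\rceil}{n\kappa T},\qquad b=\frac{\epsilon+\ln(1/\delta)}{n^2\epsilon^2}.
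\]
There is a protocol that meets the power constraint, is $(\epsilon,\delta)$-LDP against an active PS, and on every admissible channel satisfies
\begin{equation}\label{eq:main}
\xi(T)\le\frac{CG^2}\lambda\min\Big\{1,\ d\Big(\frac1{rT}+a+\ell b+\sqrt{\Lambda ab}\Big)\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tradeoff}.
\end{IEEEproof}

\begin{remark}
Since $\sqrt{\Lambda ab}\le\Lambda a+b$, the theorem implies \eqref{eq:new}. If $n\kappa\ge\Lambda rA$, the bound is at most $(CG^2d/\lambda)(1/(rT)+\ell b)$, so the spread of the gains costs only a logarithm. For $\Lambda=1$, and apart from the factor $A$, this condition says that artificial noise can dominate receiver noise. That is the regime in which \cite{SRH} obtains its privacy gain of $\sqrt{r/d}$.
\end{remark}

\begin{remark}[Rayleigh fading]
Suppose that the $\kappa_i^t$ are independent exponentials with mean $2\kappa$ and that all clients are honest. Put $\vartheta=3nT/\delta$, and assume $n\ge45\ln\vartheta$ and $d\ge n\epsilon$. With probability at least $1-\delta$, all SNRs lie in $[2\kappa/\vartheta,2\kappa\ln\vartheta]$, and in each iteration at least half of them exceed $\kappa$. This follows from a union bound and Hoeffding's inequality.

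Replace the noise band in \eqref{eq:intensity} by $[1/(\vartheta\ln\vartheta),\,2e\ln\vartheta]$. The covering property \eqref{eq:cover} then holds for at least $n/2$ clients, which is all that Theorem~\ref{th:ldp} uses. The weights $\pi_i$ in Appendix~\ref{app:conv} now have a common known mean $\bar\pi\ge1/2$, and the PS divides $\hat g$ by $\bar\pi$. The same proofs give $(\epsilon,2\delta)$-LDP and \eqref{eq:main}, with both $\Lambda$ and $\ell$ replaced by $O(\ln\vartheta)$.

On this channel, alignment to the weakest client leaves an SNR of order $\kappa/n$. The receiver-noise term of \cite[Th.~3]{SRH} is then typically of order at least $d/(n\kappa T)$, which the blind scheme matches up to logarithms.
\end{remark}

\subsection{Converse analysis}\label{sec:converse}
With CSI, the receiver-noise term can be of order $d/(n^2\kappa T)$ \cite{STL,SRH}. With exact sums, random projections even give geometric convergence \cite{CORE}. The next theorem shows that unknown phases alone rule out both.

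\begin{theorem}\label{th:converse}
Let $c$ divide $r$. Suppose that all SNRs equal a known $\kappa$, and that the phases are unknown, independent, uniform, and redrawn every $c$ uses. For a suitable absolute constant $C$, put
\[
H=C\big(c\ln(nrT(2+\kappa))\big)^C\big(1+\min\{rT,\,n\kappa T\}\big).
\]
Let $\W$ be the ball of radius $G/(2\lambda)$ centered at the origin. If $H\le nd/4$, then for every protocol, private or not, there are quadratic losses with
\[
\xi(T)\ge\frac{G^2}{128\,\lambda\,\lceil4H/d\rceil}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

\begin{corollary}\label{cor:minimax}
Let $\W$ be as in Theorem~\ref{th:converse}, and let $d\ge n\ge C$, $\epsilon\le1$ and $\delta\le n^{-2}$. Suppose that $\Lambda=O(1)$ or $n\kappa\ge\Lambda r$. Up to factors polylogarithmic in $nrT\Lambda(2+\kappa)/\delta$, the minimax gap over admissible channels is
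\[
\frac{G^2}\lambda\min\Big\{1,\ \frac d{rT}+\frac d{n\kappa T}+\frac d{n^2\epsilon^2}\Big\}.
\]
If $r$ is polylogarithmic in $n$, the same holds for channels that are constant during each iteration.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{th:tradeoff} gives the upper bound. For the third term we use \cite[Sec.~5]{BST}: when $\delta=o(1/n)$, every $(\epsilon,\delta)$-DP estimator of the mean of $n$ vectors in $\{\pm d^{-1/2}\}^d$ has, on some input, error $\Omega(\min\{1,\sqrt d/(n\epsilon)\})$ with probability at least $1/3$. This applies to the losses \eqref{eq:hard} below.

Theorem~\ref{th:converse}, with $c=1$ or $c=r$, gives the first two terms when $H\le nd/4$. Otherwise $d/H<4/n\le4d/(n\epsilon)^2$, and the third term dominates them up to logarithms.
\end{IEEEproof}

\section{Numerical results}
We evaluate \eqref{eq:power} and \eqref{eq:eps} for $n=T=1000$, as in \cite{SRH}, with $S=T$, $r=200$, $\delta=10^{-5}$ and $\zeta=1/(40\ell)$. For $\Lambda=1$, the whole run has $\epsilon\le0.74$, and $\kappa\ge1.8$ meets the power constraint. For an unknown spread of $10$ dB, that is $\Lambda=10$, the figures are $\epsilon\le1.95$ and $\kappa\ge2.1$. We have run no training experiments. The constant in Theorem~\ref{th:conv} is not optimized and is too large to be informative at this scale.

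\section{Conclusion}
We showed that the privacy--convergence trade-off of \cite{SRH} can be attained and improved without channel knowledge. In high dimension, we determined the minimax gap of this problem up to logarithms. We have not shown that the term $\sqrt{\Lambda ab}$ is necessary for large $\Lambda$ at low power. The converse loses a power of the coherence length $c$, and it assumes that the PS does not know the phases. Like the analysis of \cite{SRH}, our privacy analysis is for a single receive antenna.

\appendices
\section{Proof of Th.~\ref{th:conv}}\label{app:conv}
Fix an active iteration, and condition on the past and on its channel coefficients.

\emph{One channel use.} Given the pulses, the output is $\CN(0,1+4x)$ with $x=(A/\kappa)\sum_i\kappa_iV_i$. Therefore
\[
\E[\hat p\mid x]=1-e^{-x},\qquad \E[\hat p^2\mid x]=1-2e^{-x}+\tfrac12\big(e^{1/2}+e^{-1/2-4x}\big).
\]
The second expression equals $\cosh(1/2)-1<0.13$ at $x=0$ and is always below $2.13$. Given the rows, the probability that any pulse occurs is at most $\sum_iq_{i,k}+\zeta\ell\le1/20$. Hence
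\begin{equation}\label{eq:pmom}
p_k:=\E[\hat p_{j,k}\mid u_k]\in[0,1/20],\qquad \E[\hat p_{j,k}^2\mid u_k]\le1/4.
\end{equation}
The Laplace functional of the Poisson process gives
\begin{equation}\label{eq:linear}
-\ln(1-p_k)=\gamma+\sum_i\pi_iq_{i,k},\qquad \pi_i=\int_1^e\big(1-e^{-A\kappa_iv/\kappa}\big)\frac{dv}v\in[1-e^{-A},1].
\end{equation}
Here $\gamma$ is the contribution of the noise pulses. It depends on the gains, but not on $j$, $k$ or the rows.

\emph{Bias.} Given $u_k$, the variables $\hat p_{1,k},\hat p_{2,k},\dots$ are independent. Thus
\[
\E\hat g=80\sqrt{\pi/2}\;G\;\E\Big[u_1\sum_{j\le A}p_1^j/j\Big].
\]
If the series were complete, then \eqref{eq:proj}, \eqref{eq:linear} and $\E u_1=0$ would make this equal to $\frac1n\sum_i\pi_ig_i$. The omitted tail lies in $[0,20^{-A}/38]$, and $\|\E[u_1f(u_1)]\|\le\sup|f|$ for any bounded $f$. It follows that
\[
\|\E\hat g-\nabla L(w_s)\|\le G\big(e^{-A}+2.7\cdot20^{-A}\big)\le2G/n.
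\]

\emph{Second moment.} For fixed $j$, the vectors $u_k\prod_{l\le j}\hat p_{l,k}$ are independent over $k$. By \eqref{eq:pmom}, each has second moment at most $4^{-j}d$. Minkowski's inequality gives
\[
\big(\E\|\hat g-\E\hat g\|^2\big)^{1/2}\le CG\sum_{j\ge1}\frac1j\sqrt{\frac{4^{-j}d}{2^{1-j}m}}\le CG\sqrt{d/m}.
\]
Since $r/7\le m\le d$, we obtain $\E\|\hat g\|^2\le\sigma^2:=CG^2d/r$.

\emph{Descent.} Let $\Delta_s=\E\|w_s-w^*\|^2$ and $\eta_s=4/(\lambda(s+1))$. The inner product of the bias with $w_s-w^*$ is at most $4G^2/(\lambda n^2)+\frac\lambda4\|w_s-w^*\|^2$ in absolute value. Strong convexity and nonexpansiveness of the projection give
\begin{align*}
\E L(w_s)-L(w^*)&\le\frac{\Delta_s-\Delta_{s+1}}{2\eta_s}-\frac\lambda4\Delta_s+\frac{\eta_s\sigma^2}2+\frac{4G^2}{\lambda n^2}\\
&=\frac\lambda8\big[(s-1)\Delta_s-(s+1)\Delta_{s+1}\big]+\frac{2\sigma^2}{\lambda(s+1)}+\frac{4G^2}{\lambda n^2}.
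\end{align*}
Multiply by $s$ and sum over $s\le S$. The bracketed terms telescope to a nonpositive number. By convexity,
\[
\xi(T)\le\frac{4\sigma^2}{\lambda(S+1)}+\frac{4G^2}{\lambda n^2},
\]
which proves the theorem.

\section{Proof of Th.~\ref{th:tradeoff}}\label{app:tradeoff}
Put
\[
N=\min\Big\{rT,\ \frac1{2a},\ \frac1{40\ell b},\ \frac1{\sqrt{22\Lambda ab}}\Big\}.
\]
If $N<d$, the clients stay silent and the PS outputs $w_1$, so \eqref{eq:trivial} gives the claim. Otherwise run the scheme with $S=\lfloor N/r\rfloor$ and $\zeta=b\max\{N,n\epsilon\}$. Since $r\le d\le N$, we have $N/2\le rS\le N$.

\emph{Feasibility.} Condition \eqref{eq:power} follows from $aN(1+11\Lambda\zeta)\le1$. If $N\ge n\epsilon$, then $\zeta=bN\le1/(40\ell)$, and both $aN$ and $11\Lambda abN^2$ are at most $1/2$. If $N<n\epsilon$, then $d<n\epsilon$, so the second hypothesis of the theorem applies. It gives $\zeta\le1/(80\Lambda)\le1/(40\ell)$, and hence $aN(1+11\Lambda\zeta)\le2aN\le1$.

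\emph{Privacy.} We have $n\zeta\ge1+\ln(1/\delta)/\epsilon$ and $\rho\le\epsilon^2/(800(\epsilon+\ln(1/\delta)))$. The three terms of \eqref{eq:eps} are therefore at most $\epsilon/800$, $\epsilon/14$ and $\epsilon/9$.

\emph{Gap.} Since $\epsilon\le d$, we have $n^{-2}\le db\le d/N$. Theorem~\ref{th:conv} gives $\xi(T)\le CG^2d/(\lambda N)$, which implies \eqref{eq:main}.

\section{Proof of Th.~\ref{th:converse}}\label{app:converse}
A \emph{board protocol} is a sequence of polls. In a poll the clients take turns, and each either stays silent or posts on a public board. Its decision depends on its own input, its private coins, the public coins and the board. The output is a function of the board and the public coins. We first simulate one coherence block by such a protocol, and then bound what any board protocol can learn.

\begin{lemma}\label{lem:sim}
Let $B\ge\max\{n,c,3\}$ and $K=\lceil C_0c\ln B\rceil$, where $C_0$ is a large absolute constant. Suppose that client $i$ holds $a_i\in\mathbb C^c$ with $\|a_i\|\le B$, and put $\mathcal E=\sum_i\|a_i\|^2$. There is a board protocol with at most $K^C$ polls, in which a client only ever posts its own vector, such that:
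\begin{enumerate}
\item the expected number of posts is at most $K^C\min\{1,\mathcal E\}+1/B$;
\item the output is within total variation $1/B$ of $\nu+\sum_ie^{\jmath\varphi_i}a_i$, where $\nu\sim\CN(0,I_c)$ and the $\varphi_i$ are uniform, all independent.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $R=64K$ and $M=64cKR^4$. Clients with $a_i=0$ stay silent and are ignored. We remove dominant clients until the remaining sum is nearly Gaussian. We then estimate its density from a small sample of clients, with exponentially small bias.

\emph{Step 1: estimating the covariance.} For a set $\mathcal L$ of clients, let $\Sigma_\tau=\tau I+\sum_{i\in\mathcal L}a_ia_i^*$. Start with $\hat\Sigma=\tau I$, where $\tau$ is the least power of two above $nB^2$. Then $\frac12\Sigma_\tau\preceq\hat\Sigma\preceq2\Sigma_\tau$. Repeat the following until $\tau=1$. Halve $\tau$, and let each $i\in\mathcal L$ post with probability $\theta_i=\min\{1,Ma_i^*\hat\Sigma^{-1}a_i\}$. Replace $\hat\Sigma$ by $\tau I+\sum_{i\text{ posted}}a_ia_i^*/\theta_i$.

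If the previous estimate was within a factor of two, then $\frac12\Sigma_\tau\preceq\hat\Sigma\preceq4\Sigma_\tau$ at the time of the poll. Also $\hat\Sigma\succeq I$. The poll therefore has at most $M\min\{2c,\mathcal E\}$ posts in expectation.

After conjugation by $\Sigma_\tau^{-1/2}$, the error of the new estimate is a sum of independent centered Hermitian matrices. Each summand has norm at most $4/M$, and so does the sum of their expected squares. The matrix Bernstein inequality \cite{Tro} bounds the probability that the error exceeds $\eta\le1$ by $2c\exp(-3\eta^2M/32)$. For $\eta=1/(2R^2)$ this is at most $e^{-K}$. Call the estimate \emph{accurate} if its error is at most this $\eta$. If all estimates are accurate, then after at most $K$ polls
\begin{equation}\label{eq:white}
\|\hat\Sigma^{-1/2}\Sigma_1\hat\Sigma^{-1/2}-I\|\le R^{-2}.
\end{equation}

\emph{Step 2: removing dominant clients.} Start with $\mathcal L=[n]$ and run Step 1. If some $i\in\mathcal L$ has $a_i^*\hat\Sigma^{-1}a_i>1/M$, the first such client posts and leaves $\mathcal L$, and Step 1 is run again. Each removed client has $\|a_i\|^2>1/M$, so there are at most $M\mathcal E$ removals.

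While the estimates are accurate, a removal multiplies $\det\Sigma_1$ by $1-a_i^*\Sigma_1^{-1}a_i\le1-1/(2M)$. Since $1\le\det\Sigma_1\le(1+nB^2)^c\le e^{K/2}$, there are then at most $MK$ removals. If this number is exceeded, stop and output zero.

Otherwise put $b_i=\hat\Sigma^{-1/2}a_i$ for $i\in\mathcal L$, so that $\|b_i\|^2\le1/M$. In one last poll, each $i\in\mathcal L$ posts with probability $M\|b_i\|^2$. Let $\chi_i$ be the indicator that it does.

There are at most $K^C$ polls. Some estimate is inaccurate with probability at most $K^Ce^{-K}$, and this event adds at most $nK^{2C}e^{-K}\le1/B$ expected posts. This proves the first claim. From now on, condition on an accurate history before the last poll. Then \eqref{eq:white} holds, $\sum_i\|b_i\|^2\le2c$, and $\det\hat\Sigma\le e^K$. The removed vectors are public, so their contribution can be generated with public coins. It remains to sample
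\[
Y=\hat\Sigma^{-1/2}\nu+\sum_{i\in\mathcal L}e^{\jmath\varphi_i}b_i.
\]

\emph{Step 3: estimating the characteristic function.} Identify $\mathbb C^c$ with $\mathbb R^{2c}$, and define the real quadratic forms
\[
Q(\omega)=\|\omega\|^2,\qquad Q_0(\omega)=\omega^*\hat\Sigma^{-1}\omega,\qquad Q_i(\omega)=|b_i^*\omega|^2.
\]
Let $J(x)=J_0(2\sqrt x)=\sum_{l\ge0}(-x)^l/(l!)^2$, where $J_0$ is the Bessel function. Then
\[
\Phi(\omega):=\E e^{2\jmath\,\omega\cdot Y}=e^{-Q_0(\omega)}\prod_{i\in\mathcal L}J(Q_i(\omega)).
\]
Extend the forms as polynomials to $\omega\in\mathbb C^{2c}$. The board determines the entire function
\[
\hat F=e^{Q-Q_0}\prod_{i\in\mathcal L}(1+f_i),\qquad f_i=\frac{\chi_i\,(J(Q_i)-1)}{M\|b_i\|^2}.
\]
By independence, $\E\hat F=e^Q\Phi$.

Fix a complex $\omega$ with $\|\omega\|\le R$. Then $|Q_i|\le\|b_i\|^2R^2\le1$. Since $|J(x)-1+x|\le|x|^2$ for $|x|\le1$,
\[
|f_i|\le\frac{2R^2}M,\qquad \E|f_i|^2\le\frac{4\|b_i\|^2R^4}M,\qquad |\E f_i+Q_i|\le\frac{\|b_i\|^2R^4}M.
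\]
We have $|1+f_i|^K\le e^x$ with $x=K(\re f_i+|f_i|^2/2)$, and $|x|\le2K|f_i|\le1$. Using $e^x\le1+x+x^2$ gives
\[
\E|1+f_i|^K\le\exp\big(-K\re Q_i+19K^2\|b_i\|^2R^4/M\big).
\]
By \eqref{eq:white}, $|Q-Q_0-\sum_iQ_i|\le1$. Multiplying over $i$ yields $\E|\hat F(\omega)|^K\le e^{2K}$.

Let $\hat F_l$ be the homogeneous part of degree $l$ of $\hat F$. Then $\hat F_0=1$, and Cauchy's formula with Minkowski's inequality gives
\begin{equation}\label{eq:cauchy}
\big(\E|\hat F_l(\omega)|^K\big)^{1/K}\le e^2(\|\omega\|/R)^l\qquad\text{for all }\omega\in\mathbb C^{2c}.
\end{equation}

\emph{Step 4: the estimated density is almost nonnegative.} Let $\hat P=\sum_{l\le K}\hat F_l$ and $\phi(y)=\pi^{-c}e^{-\|y\|^2}$. Define
\[
\hat h(y)=\pi^{-2c}\int_{\mathbb R^{2c}}e^{-Q(\omega)}\hat P(\omega)e^{-2\jmath\,\omega\cdot y}\,d\omega=\phi(y)\int_{\mathbb R^{2c}}\phi(\omega)\hat P(\omega-\jmath y)\,d\omega.
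\]
The second form follows by shifting the contour. Since $\hat P$ is even and has real coefficients, $\hat h$ is real. Its integral is $\hat P(0)=1$. Write $\hat h^+$ and $\hat h^-$ for its positive and negative parts. The protocol samples from $\hat h^+/\int\hat h^+$, whose $L^1$ distance from $\hat h$ is $2\int\hat h^-$.

Under $\phi$, the squared norm has the Gamma law with shape $c$. For large $C_0$, it follows that
\begin{equation}\label{eq:gauss}
\Big(\int\phi(\omega)\|\omega\|^Kd\omega\Big)^{1/K}\le\sqrt{c+K}\le K,\qquad e^2\!\int_{\|y\|>K}\!\phi(y)e^{\|y\|}dy\le2^ce^{2+K-K^2/2}\le e^{-K}.
\end{equation}
For $\|y\|\le K$, \eqref{eq:cauchy} and \eqref{eq:gauss} give
\[
\big(\E|\hat h(y)/\phi(y)-1|^K\big)^{1/K}\le e^2\sum_{l\ge1}32^{-l}\le1/e.
\]
Hence $\E\hat h^-(y)\le e^{-K}\phi(y)$ there. For $\|y\|>K$, they give
\[
\E|\hat h(y)|\le e^2\phi(y)(1+2\|y\|/R)^K\le e^2\phi(y)e^{\|y\|}.
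\]
Therefore $\E\int_{\|y\|>K}|\hat h|\le e^{-K}$ and $\E\int\hat h^-\le2e^{-K}$. The density of the sample is thus within $4e^{-K}$ of $\E\hat h$ in $L^1$.

\emph{Step 5: truncation error.} Let $h$ be the density of $Y$. By Fourier inversion,
\[
\sup|h-\E\hat h|\le\pi^{-2c}\int_{\mathbb R^{2c}}\big|\Phi-e^{-Q}\,\E\hat P\big|\,d\omega.
\]
By \eqref{eq:cauchy}, the region $\|\omega\|\le R/2$ contributes at most $e^22^{-K}$. Outside this region, $|\E\hat P|\le e^{2+\|\omega\|}$, so the term $e^{-Q}\E\hat P$ contributes at most $e^{-K}$ by \eqref{eq:gauss}.

To bound $\Phi$ outside the region, note that $|J(x)|\le e^{-\min\{x,1\}/2}$ for $x\ge0$. For $x\le1$ this follows from the alternating series, and for $x\ge1$ from $|J_0(t)|\le\sqrt{2/(\pi t)}$. Put $\omega'=R\omega/(2\|\omega\|)$. Then $\min\{Q_i(\omega),1\}\ge Q_i(\omega')$, and \eqref{eq:white} gives
\[
|\Phi(\omega)|\le e^{-Q_0(\omega)/2}\exp\Big(-\frac12\Big[Q_0(\omega')+\sum_iQ_i(\omega')\Big]\Big)\le e^{-Q_0(\omega)/2}e^{-R^2/16}.
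\]
This contributes at most $e^{-R^2/16}\det\hat\Sigma\le e^{-K}$. Altogether, $\sup|h-\E\hat h|\le10\cdot2^{-K}$.

The ball $\|y\|\le K$ has volume at most $(2K)^{2c}$. The total variation error, including the probability of an inaccurate estimate, is therefore at most
\[
10(2K)^{2c}2^{-K}+(5+K^C)e^{-K}.
\]
This is at most $1/B$ when $C_0$ is large.
\end{IEEEproof}

\emph{Hard instance.} Let $k=\lceil4H/d\rceil\le n$, and form $k$ groups of $\lfloor n/k\rfloor$ clients each. Draw $X_1,\dots,X_k$ independently and uniformly from $\{\pm1\}^d$. Put $v_i=X_j$ for the clients of group $j$, and $v_i=0$ for the remaining clients. Let
\begin{equation}\label{eq:hard}
L_i(w)=\frac\lambda2\|w\|^2-\frac G{2\sqrt d}\langle v_i,w\rangle.
\end{equation}
These losses have gradients bounded by $G$ on $\W$. Moreover,
\[
w^*=\frac G{2\lambda\sqrt d}\,\frac{\lfloor n/k\rfloor}n\sum_jX_j\in\W,\qquad L(w)-L(w^*)=\frac\lambda2\|w-w^*\|^2.
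\]

\emph{Simulation.} Let $B=\lceil2^{10}(nrT)^2(1+\kappa)\rceil$. When $c>1$, the PS feeds back only at the ends of coherence blocks; for $c=r$ this is the once-per-iteration downlink of \cite{SRH}. The inputs of a block are thus fixed before the block starts. In each block, client $i$ forms $a_i$ as $\sqrt\kappa$ times its vector of inputs. It replaces $a_i$ by zero if $\|a_i\|>B$. It then rounds each real coordinate toward zero, to a multiple of $1/(2cB)$. Lemma~\ref{lem:sim} generates the output of the block.

Couple the simulated run with the true run, block by block. In the true run, Markov's inequality shows that some vector exceeds $B$ in norm with probability at most $n\kappa T/B^2$. Rounding shifts the mean of a Gaussian output by at most $n/B$, so it costs at most $n/B$ in total variation per block. The two runs therefore differ with probability at most
\begin{equation}\label{eq:couple}
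\frac{n\kappa T}{B^2}+\frac{rT(n+1)}B\le\frac1{64nrT}.
\end{equation}
In the simulated run, the sum of $\min\{1,\mathcal E\}$ over the blocks thus has expectation at most $1+\min\{rT,n\kappa T\}$. A post is specified by its block, poll, sender and rounded vector, which takes $O(K)$ bits. By Lemma~\ref{lem:sim}, the final board has entropy at most $H$ nats, once the constant in $H$ is large enough.

\emph{Lower bound for the board.} Let $\Pi$ denote the board together with the public coins. Given the public coins, the probability of any board is a product of one factor per client. Hence $X_1,\dots,X_k$ are independent given $\Pi$. Put $\mu_j=\E[X_j\mid\Pi]$. For $j\ne j'$, this independence gives
\[
\E\langle\mu_j,\mu_{j'}\rangle=\E\langle X_j,X_{j'}\rangle=0.
\]
Apply Pinsker's inequality to each coordinate. Since the $kd$ coordinates are independent under the prior,
\[
\sum_j\E\|\mu_j\|^2\le2I(X_1,\dots,X_k;\Pi)\le2H.
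\]
Every estimate of $\sum_jX_j$ from $\Pi$ therefore has mean squared error at least $kd-2H\ge kd/2$. Since $\lfloor n/k\rfloor/n\ge1/(2k)$, the expected gap of the simulated run is at least
\[
\frac\lambda2\cdot\frac{G^2}{4\lambda^2d}\cdot\frac1{4k^2}\cdot\frac{kd}2=\frac{G^2}{64\lambda k}.
\]
By \eqref{eq:trivial} and \eqref{eq:couple}, the expected gap of the true run is smaller by at most $G^2/(128\lambda n)\le G^2/(128\lambda k)$. Some value of $(X_1,\dots,X_k)$ therefore gives $\xi(T)\ge G^2/(128\lambda k)$, as claimed.

The feedback timing used above is part of the hypothesis of Theorem~\ref{th:converse} when $c>1$, and of the last sentence of Corollary~\ref{cor:minimax}. For $c=1$, which gives the minimax statement over admissible channels, feedback after every symbol is allowed.

\end{document}
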